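# Exhaustive search is nearly optimal for structure learning of antiferromagnetic Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to recover the graph of a graphical model with $p$ nodes and maximum degree $d$ from i.i.d. samples. For nondegenerate models, exhaustive search succeeds in time $p^{d+O(1)}$ using $O(\log p)$ samples. Bresler, Gamarnik, and Shah used noisy parities to prove a lower bound of $\Omega(p^{d/2})$ for statistical algorithms. Our main result is a lower bound of $p^{d-2-\eta}$ for *all* algorithms, for every $d\ge4$ and $\eta>0$, assuming the randomized strong exponential time hypothesis. This determines the exponent up to an additive 3. Noisy parities cannot give such a bound, since for large $d$ they can be learned in time $O(p^{0.8d})$.

The hard instances have no higher-order interactions and no latent variables. They are antiferromagnetic Ising models with a single interaction strength, and all their parameters are $O(\log p)$.

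## 1 Introduction

The graph of an undirected graphical model records which variables interact directly. Structure learning is the task of finding this graph from independent samples of the vector $\sigma=(\sigma_1,\dots,\sigma_p)$. When degrees are bounded and no neighbor is redundant, logarithmically many samples determine the graph. This paper concerns the time needed to extract it.

### 1.1 Lower bounds for general graphical models

Bresler, Mossel, and Sly [2, Theorem 2] learn graphs of maximum degree $d$ in time $O(p^{d+2}\log p)$ by trying every candidate neighborhood. Their nondegeneracy assumption is that each incorrect candidate of size at most $d$ fails a conditional independence test by a constant margin.

Bresler, Gamarnik, and Shah [1] asked whether the run-time can be brought well below $p^d$. They proved that the statistical algorithms of Feldman et al. [3] need $\Omega(p^{d/2})$ steps. Their instances are noisy parities, for which sharper bounds against communication-limited learners are now known [4, 5]. For unrestricted algorithms, the evidence for hardness has been the conjectured average-case difficulty of the same instances [6, 7, 8].

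This evidence does not settle the question. Valiant's algorithm [9] learns these parities in time $O(p^{0.8d})$ for large $d$. It therefore beats exhaustive search by a factor $p^{\Omega(d)}$ on the very models used for the lower bounds.

**Question 1:** Can some algorithm learn all nondegenerate models of degree $d$ in time $p^{cd+O(1)}$, with $c<1$?

We give a negative answer under the randomized strong exponential time hypothesis (SETH), a worst-case assumption about satisfiability. Nondegeneracy is defined in Section 2, and Section 4 recalls SETH and completes the proof. Reading a sample costs $p$ steps, and the learner may read as many samples as its time allows.

**Theorem 1.1.** *Assume randomized SETH. For every $d\ge4$ and $\eta>0$ there are $\epsilon,C>0$ with the following property. No randomized algorithm running in time $O(p^{d-2-\eta})$ recovers, with probability at least $2/3$, the graph of every $\epsilon$-nondegenerate antiferromagnetic Ising model with $p$ nodes, maximum degree at most $d$, and parameters bounded by $C\ln p$.*

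These models satisfy the hypothesis of [2, Theorem 2] with constants independent of $p$, and they can be learned in time $O(p^{d+1}\log p)$. The theorem is thus tight up to a factor $p^{3+\eta}\log p$. The weaker exponential time hypothesis gives a lower bound of $p^{\Omega(d)}$.

Unlike the bound of [1], Theorem 1.1 is conditional. For comparison, Section 2 records that the unconditional exponent for the statistical algorithms of [1] is exactly $d+1$.

### 1.2 Strongly interacting Ising models

Parities use interactions among many variables at once. Ising models, whose interactions are pairwise, can be learned in time $\widetilde O(p^2)$ when their parameters are fixed constants [10, 11, 6].

**Question 2:** Is every nondegenerate Ising model of bounded degree learnable with an exponent independent of $d$?

Theorem 1.1 answers this negatively as well. The logarithmic size of its parameters is essentially necessary. If the interaction is bounded away from zero and all parameters are $o(\log p)$, the algorithm of Klivans and Meka [6] runs in time $p^{2+o(1)}$. The algorithms of [1] for repelling models require the interaction to dominate the fields, which fails in our instances.

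Other hardness results for graphical models concern latent variables [12], estimation from moments [13], or generating new samples [14]. We know of no earlier $p^{\Omega(d)}$ bound from a worst-case assumption for recovering the graph of a nondegenerate, fully observed model.

### 1.3 Hiding a matching

It is natural to encode a satisfying assignment as the neighborhood of one node, as in the SETH bound for dominating set [15]. Nondegeneracy defeats this plan. If a node has only a few unknown neighbors, a short search finds them, so a hidden edge must be hard to find from *both* ends. We therefore spread one satisfying assignment over a hidden regular graph of degree $d-2$. We attach it to a known network that allows sampling without knowledge of the hidden edges. Every node of that network must also be nondegenerate, which excludes ordinary logic gates and copies of variables.

Several ingredients are borrowed. The constant gap comes from the disjointness protocol of Aaronson and Wigderson [16], as developed for fine-grained reductions in [17, 18, 19]. Circuits were embedded in graphical models in [12]. Shaping a distribution with one auxiliary spin per pattern is familiar from Boltzmann machines [20]. Enforcing consistency along an expander goes back to [21], and our use of redundant layers is inspired by private circuits [22]. The new parts are the perfect matching structure and its realization by a model that is nondegenerate at every node.

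## 2 Learning by exhaustive search

We begin with the upper bound, which also fixes the class of models. Let $\sigma\in\{0,1\}^V$ follow a graphical model on $G=(V,E)$, so that $\pi_v:=\mathsf P(\sigma_v=1\mid\sigma_{V\setminus v})$ depends only on the spins in the neighborhood $\partial v$. For $U\subseteq V\setminus\{v\}$ put
$$R_v(U)=\min_f\mathsf E(\sigma_v-f(\sigma_U))^2,\qquad \Delta_v(U)=R_v(U)-R_v(\partial v),$$
where $f$ takes values in $[0,1]$. As a function of the marginal table of $\sigma_{U\cup\{v\}}$, the quantity $R_v(U)$ is 1-Lipschitz in the $\ell_1$ norm. Since $\sigma_v-\pi_v$ is orthogonal to every function of the other spins,
$$\Delta_v(U)=\min_f\mathsf E(\pi_v-f(\sigma_U))^2=\mathsf E\operatorname{Var}(\pi_v\mid\sigma_U).\tag{2.1}$$

**Definition 2.1.** A model of maximum degree at most $d$ is *$\epsilon$-nondegenerate* if $\Delta_v(U)\ge\epsilon$ for all $v$ and all $U\not\supseteq\partial v$ with $|U|\le d$.

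The following is a routine variant of the search in [2].

> **Algorithm 1: Search**
>
> 1. For all $v$ and $|U|\le d$, compute an estimate $\widehat R_v(U)$ with error at most $\epsilon/5$.
> 2. For each $v$, output the intersection of all $U$ with $\widehat R_v(U)\le\min_{U'}\widehat R_v(U')+\epsilon/2$.

**Proposition 2.2.** *For fixed $d$ and $\epsilon$, Search learns every $\epsilon$-nondegenerate model with probability $1-o(1)$, using $O(\log p)$ samples and time $O(p^{d+1}\log p)$.*

*Proof.* By Hoeffding's inequality and a union bound, $O(\log p)$ samples estimate all marginal probabilities of at most $d+1$ spins within $\epsilon/(5\cdot2^{d+1})$. This implements Step 1. The sets retained in Step 2 are then exactly the candidates containing $\partial v$. ∎

An unbiased statistical algorithm [3] sees the data only through adaptive queries. Each query is a function $g:\{0,1\}^V\to\{0,1\}$, evaluated on a fresh sample. Search can be run with $O(p^{d+1}\log p)$ queries. The matching lower bound below is of a known type [4, 5], and is included for comparison with [1].

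**Proposition 2.3.** *If $M=\binom p{d+1}\ge6$, an unbiased statistical algorithm needs at least $M/2$ queries to learn all $\frac1{16}$-nondegenerate models of degree $d$ with probability $2/3$.*

*Proof.* For $|S|=d+1$ let $\mathsf P_S(\sigma)=2^{-p}\big(1+\frac12(-1)^{\sum_{i\in S}\sigma_i}\big)$. Its graph is the clique on $S$, and it is $\frac1{16}$-nondegenerate by (2.1).

Let a nonconstant query $g$ have mean $a$ under the uniform distribution. Its mean under $\mathsf P_S$ is $b=a+\hat g(S)/2$, where $\hat g(S)$ is its Fourier coefficient. Moreover $b\ge a/2$ and $1-b\ge(1-a)/2$. Hence
$$D(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le\frac{\hat g(S)^2}{a(1-a)}.$$
By Parseval's identity these bounds sum over $S$ to at most 1. By the chain rule, the divergence of an $n$-query transcript under the uniform distribution from that under $\mathsf P_S$ is at most $n/M$ on average over $S$. Pinsker's inequality bounds the average success probability by $1/M+\sqrt{n/(2M)}$, which gives the claim. ∎

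As in [1], an antiferromagnetic Ising model has the form
$$\mathsf P(\sigma)\propto\exp\Big(-\beta\sum_{\{u,v\}\in E}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big),\qquad\beta>0.\tag{2.2}$$
Let $\mathcal A(d,\epsilon,C)$ consist of the $\epsilon$-nondegenerate models (2.2) of maximum degree at most $d$ with $\beta,|h_v|\le C\ln p$. The conclusion of the next lemma is the hypothesis of [2, Theorem 2]. Its proof adapts an averaging argument from [10].

**Lemma 2.4.** *Consider a model in $\mathcal A(d,\epsilon,C)$, and let $|U|\le d$ with $U\not\supseteq\partial v$. There are $w\in\partial v\setminus U$ and $x_U$ such that both events $\{\sigma_U=x_U,\sigma_w=b\}$, $b\in\{0,1\}$, have probability at least $\epsilon/(d2^d)$. The conditional probabilities of $\sigma_v=1$ given these two events differ by at least $\epsilon/(d2^d)$.*

*Proof.* We have $\pi_v=\phi(S)$, where $S=\sum_{w\in\partial v}\sigma_w$ and $\phi$ is decreasing with values in $[0,1]$. For integers $S,S'$ it follows that $(\phi(S)-\phi(S'))^2\le-(\phi(S)-\phi(S'))(S-S')$. Averaging over two conditionally independent copies gives
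$$\operatorname{Var}(\pi_v\mid\sigma_U)\le-\operatorname{Cov}(\pi_v,S\mid\sigma_U)=-\sum_{w\in\partial v\setminus U}\operatorname{Cov}(\sigma_v,\sigma_w\mid\sigma_U).$$
By (2.1), some $w$ and $x_U$ satisfy $\mathsf P(x_U)|\operatorname{Cov}(\sigma_v,\sigma_w\mid x_U)|\ge\epsilon/(d2^d)$. This covariance equals $\mathsf P(\sigma_w=0\mid x_U)\mathsf P(\sigma_w=1\mid x_U)$ times the difference in the statement. All three bounds follow. ∎

## 3 Antiferromagnetic models that hide a matching

Throughout this section $k=d-2\ge2$. A *family* consists of sets $A_i(\lambda)\subseteq[m]$, indexed by $i\in\{0,\dots,k\}$ and labels $\lambda\in\Lambda$. A tuple $(\lambda_0,\dots,\lambda_k)$ is *matched* if $\bigcap_iA_i(\lambda_i)=\varnothing$.

**Definition 3.1.** For $0<\rho\le1$, a family is a *$\rho$-matching family* if:

1. for every $i$ and $\lambda$, exactly one matched tuple has $\lambda_i=\lambda$;
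2. every unmatched tuple has $|\bigcap_iA_i(\lambda_i)|\ge\rho m$.

**Theorem 3.2.** *Fix $k,\rho,\kappa$. There are $\epsilon,C>0$ such that every family with $1\le m\le\kappa\log|\Lambda|$ and $|\Lambda|$ sufficiently large determines a distribution $\mu$ on $p=\Theta(m|\Lambda|)$ spins with these properties.*

1. *Given the family, $\mu$ can be sampled within total variation $p^{-d}$ in time $p\,(\log p)^{O(1)}$.*
2. *For a $\rho$-matching family, $\mu$ is within total variation $p^{-d}$ of a model in $\mathcal A(d,\epsilon,C)$. The neighborhood of one designated node of this model reveals a matched tuple.*

The proof occupies the rest of the section. Constants depend only on $k,\rho,\kappa$.

### 3.1 Constraint systems

A *system* consists of binary spins with activities $z_v>0$ and constraints of two kinds. A *clause* is a disjunction of two literals. A *triangle* requires three spins not to be all equal. Any two constraints share at most one spin. Two spins are adjacent if they share a constraint. A configuration has weight $\prod_vz_v^{\sigma_v}$, and is a *solution* if it satisfies every constraint.

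The system is *repelling* if each clause has two positive or two negative literals. The indicators of violation are then
$$\sigma_u\sigma_v,\qquad(1-\sigma_u)(1-\sigma_v),\qquad\sigma_u\sigma_v+\sigma_u\sigma_w+\sigma_v\sigma_w-\sigma_u-\sigma_v-\sigma_w+1.\tag{3.1}$$
Every quadratic term has coefficient 1. Multiplying the weight by $e^{-\beta}$ per violation therefore gives a model (2.2) on the graph of the system.

A *witness* for an edge $\{u,v\}$ is a set of three solutions that agree outside $\{u,v\}$. The fourth assignment to $u,v$ necessarily violates the constraint containing them.

**Lemma 3.3 (Gadgets).** *Let $|Y|\ge3$. Suppose $\Psi:\{0,1\}^Y\to\mathbb Q_{\ge0}$ is positive on the Hamming ball $B$ of radius 2 about some center $y^*$. There is a repelling system with algebraic activities, on the terminals $Y$ and some internal spins, such that:*

1. *No two terminals are adjacent. Terminals have degree at most 2, and internal spins have degree at most 3.*
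2. *The solutions extending $y\in\{0,1\}^Y$ have total weight $K\Psi(y)$, for a constant $K>0$.*
3. *If two points in the support of $\Psi$ differ in one coordinate, a single internal assignment extends both to solutions.*
4. *Every edge has a witness whose terminal assignments lie in $B$.*

We defer the proof to the Supplementary Material.

### 3.2 The construction

**Sites.** A *site* is a spin $x=(s,i,\lambda)$, with *side* $s\in\{+,-\}$ and *class* $(s,i)$. It forms a triangle with two further spins, its first and second *anchors*.

For each matched tuple and each $i\ne j$, a *hidden clause* forbids $(+,i,\lambda_i)$ and $(-,j,\lambda_j)$ from both being 1. In a matching family, a site of class $(s,i)$ thus has one hidden neighbor in each class $(-s,j)$ with $j\ne i$. The labels of the site and these neighbors form a matched tuple.

**Programs.** An *order* for a site is a pair of symbols, one for each anchor. The symbols 0 and 1 prescribe the anchor's value, while $*$ allows either value. The orders are
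$$\mathsf{on}=(0,0),\qquad\mathsf{off}=(1,1),\qquad(0,1),\quad(1,0),\quad(*,*).$$
The triangle forces the site to 1 under $\mathsf{on}$ and to 0 under $\mathsf{off}$. The other three orders are *loose*.

A *program* gives every site an order and declares one side *quiet*. It is *valid* if no quiet site is $\mathsf{on}$ and every loose quiet site has a hidden neighbor that is $\mathsf{on}$. We use the following list, in which unspecified orders are $\mathsf{off}$.

- $\mathrm{Test}(s,i,r)$, for each class $(s,i)$ and $r\in[m]$. Site $(s,i,\lambda)$ gets $(0,1)$ if $r\in A_i(\lambda)$. For $j\ne i$, site $(-s,j,\lambda)$ gets $\mathsf{on}$ if $r\notin A_j(\lambda)$. Side $s$ is quiet.
- $\mathrm{Blank}(s,i,r)$. Side $s$ has the same orders as in $\mathrm{Test}(s,i,r)$. Side $-s$ is entirely $\mathsf{off}$ and is quiet.
- $m$ copies of each *class program*. These are the programs constant on classes in which no quiet class is $\mathsf{on}$ and, for each loose quiet class $(s,i)$, some class $(-s,j)$ with $j\ne i$ is $\mathsf{on}$.

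The list has length $T=\Theta(m)$ and can be written without finding a matched tuple. For a matching family all its programs are valid. For Test, this holds because matched tuples have empty intersection.

A value of the triangle at $x$ is *legal* for program $t\in[T]$ if it satisfies the triangle constraint, obeys the order, and has $\sigma_x=0$ when $x$ is quiet. Let $n_t(x)\in\{1,2,3,6\}$ count the legal values.

**Selecting a program.** Take a graph $H$ on the anchors with maximum degree at most $D$, in which each set $S$ of at most half the anchors has at least $\zeta|S|$ boundary edges. For absolute constants $D,\zeta>0$, such a graph is obtained in nearly linear time from the expanders of [23], by merging pairs of vertices to adjust the size. The edges of $H$ serve only as indices.

For each *layer* $c\in\{0,\dots,k\}$ and each $t\in[T]$, give every edge of $H$ a *link* bit, and give every anchor $a$ a two-bit *register* $M_{a,c,t}\in\{\bot,0,1,*\}$. Set $M_{a,c,0}=\bot$. An anchor $a$ of site $x$ has the following factors, which vanish in all cases not listed.

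- The *row factor* $(a,c,t)$ involves the $(c,t)$-links at $a$ and the registers $M_{a,c,t-1},M_{a,c,t}$. It equals 1 if all these links are 0 and the registers agree. It *fires* if all these links are 1, $M_{a,c,t-1}=\bot$, and $M_{a,c,t}$ is the symbol of $a$ under program $t$. Its value is then $1/n_t(x)$ for a first anchor and 1 for a second anchor.
- The *output factor* involves $\sigma_a$ and the registers $M_{a,c,T}$ for all $c$. It equals 1 if exactly one of these registers differs from $\bot$, and that register equals $*$ or $\sigma_a$.

If all factors of $a$ are nonzero, exactly one row factor $(a,c,t)$ fires. We say that $a$ *selects* the *state* $(c,t)$. The state determines all links and registers at $a$, and $\sigma_a$ obeys program $t$. If two anchors adjacent in $H$ both select states, they select the same one.

**Passing to spins.** Replace each link or register bit by a *block* of five spins, read by majority vote. Each factor becomes a function of spins, and we replace it by a gadget from Lemma 3.3. The center uses unanimous blocks encoding these values:

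- for a row factor, all links 0 and both registers $\bot$;
- for an output factor, $*$ in layer 0 and $\bot$ in the other layers, with $\sigma_a=0$.

Two flips change no majority, so the lemma applies. A spin's activity is the product of the activities given to it by its gadgets, and is 1 for a site. Only a constant number of gadget types occur.

The result is a repelling system on $p=\Theta(m|\Lambda|)$ spins. Each block belongs to exactly two gadgets. Block spins and anchors have degree at most 4, internal spins at most 3, and sites have degree $k+2=d$.

Define $\mu$ by the following procedure.

> **Algorithm 2: Sample**
>
> 1. Choose a state $(c,t)$ uniformly.
> 2. Independently, give each block a uniform encoding of its bit in this state, and each site's triangle a uniform legal value.
> 3. Independently for each gadget, draw its internal spins from the solutions extending its terminals, in proportion to weight.

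Sample never refers to the hidden clauses. Its local probabilities form a fixed finite set of algebraic numbers, which we compute to $O(\log p)$ bits. This proves part 1 of Theorem 3.2. From now on we assume a $\rho$-matching family.

**Lemma 3.4.** *The distribution $\mu$ is the weighted distribution on solutions of the system. There is a constant $\delta>0$ such that, for every state and every set $W$ of spins, each value of $\sigma_W$ possible in that state has conditional probability at least $\delta^{|W|}$.*

*Proof.* In a solution all factors are nonzero, by Lemma 3.3(2). Since $H$ is connected, all anchors select one state $(c,t)$. Validity of $t$ forces every quiet site to 0, so all site triangles are legal. Conversely, every output of Sample is a solution, because each hidden clause has a quiet endpoint.

Fix a state, its block encodings, and legal triangle values. Summing over internal spins gives weight $K'\prod_xn_t(x)^{-1}$, where $K'$ depends on none of these choices. Each block has 16 encodings, and there are $\prod_xn_t(x)$ choices for the triangles. Hence the states have equal weight, and the conditional laws are those of Sample.

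For the last claim, extend the value of $\sigma_W$ to a solution in that state. To reproduce it, it suffices to prescribe $O(|W|)$ of the choices in Steps 2 and 3. Each has conditional probability at least a positive constant. ∎

### 3.3 Nondegeneracy

**Lemma 3.5.** *The distribution $\mu$ is $\epsilon_0$-nondegenerate on the graph of the system, for a constant $\epsilon_0>0$.*

*Proof.* Fix $v$ and $U\not\supseteq\partial v$ with $|U|\le d$. Call $v$ *free* in a solution if flipping it gives another solution. If $v$ is free then $\pi_v=z_v/(1+z_v)$, and otherwise $\pi_v\in\{0,1\}$. The free value differs from both 0 and 1 by at least a constant $\delta_1>0$.

Call a pair of states $(\omega,\omega')$, possibly equal, *ambiguous* if they have respective solutions that agree on $U$, with $v$ free in exactly one. For any $f$, one of these solutions has $|\pi_v-f(\sigma_U)|\ge\delta_1/2$. Applying Lemma 3.4 with $W=U\cup\partial v$ gives
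$$\mathsf E[(\pi_v-f(\sigma_U))^2\mid\omega]+\mathsf E[(\pi_v-f(\sigma_U))^2\mid\omega']\ge\delta^{2d}\delta_1^2/4.$$
There are $O(m)$ equally likely states. By (2.1), it suffices to find at least $\rho m$ ambiguous pairs with no state repeated in the same position.

**Missing a neighbor that is not hidden.** Suppose $u\in\partial v\setminus U$ and $\{u,v\}$ is not a hidden edge. A witness for this edge in state $\omega$ makes $(\omega,\omega)$ ambiguous, because $v$ is free for exactly one value of $\sigma_u$. We find witnesses in at least $m$ states.

For an edge in a row gadget, use any state of another layer. For an edge in an output gadget or a site's triangle, use layer 0 and any copy of the following class program: the site's class gets $(*,*)$, all other classes are $\mathsf{off}$, and the opposite side is quiet.

For a gadget edge, take the witness from Lemma 3.3(4). Its blocks encode the correct bits for these states, and at most one terminal varies. If that terminal lies in a block, Lemma 3.3(3) supplies a common internal assignment for the block's other gadget. If our gadget is the output gadget of $a$, set the site to 0 and its other anchor to 1, which permits both values of $\sigma_a$. Complete everything else identically in the three solutions.

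For an edge of a site's triangle, all six nonconstant triangle values are legal. Fix the third spin, and apply Lemma 3.3(3) to the two output gadgets. This again gives a witness.

**Missing only hidden neighbors.** Now $v=(s,i,\lambda)$ is a site and $U$ contains both its anchors. Let $U'$ be the rest of $U$, so $|U'|\le k$.

Assign each block, and each internal spin of a row gadget, to its layer. Some layer $c$ contains no spin of $U$, as there are $k+1$ layers. A spin *inspects* an anchor if it is that anchor or is internal to its output gadget. A spin *touches* a class if it is a site of that class or inspects an anchor of such a site.

Suppose programs $t,t'$ satisfy three conditions:

- (a) Both give $v$ the order $(0,1)$, and $v$ is quiet in $t$ but not in $t'$.
- (b) No site in $U$ is $\mathsf{on}$ in either program.
- (c) Each anchor inspected by $U$ has the same symbol, 0 or 1, in both.

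Then the states $(c,t)$ and $(c,t')$ form an ambiguous pair. Indeed, the layers other than $c$ carry identical bits in both states, so they can be given identical spins. By (c), the same holds for each inspected anchor and its output gadget. By (b), all sites in $U$ can be set to 0. Finally, by (a), $v$ has a hidden neighbor equal to 1 under $t$, whereas under $t'$ all its hidden neighbors are 0 and it is free.

It remains to choose the programs. Unspecified orders are again $\mathsf{off}$.

*Case 1: some class $(-s,j)$ with $j\ne i$ is untouched by $U$.* Both programs give class $(s,i)$ the order $(0,1)$. Class $(-s,j)$ is $\mathsf{on}$ in $t$ and $\mathsf{off}$ in $t'$. With the quiet sides specified in (a), these are class programs satisfying (a)–(c). Their copies give $m$ pairs.

Otherwise $U'$ consists of exactly one spin touching each of the $k$ classes $(-s,j)$, $j\ne i$.

*Case 2: the spin touching some class $(-s,j)$ inspects an anchor $a$.* Take $t$ as in Case 1, so $a$ has symbol 0. In $t'$, give class $(s,i)$ the order $(0,1)$, and give class $(-s,j)$ whichever of $(0,1),(1,0)$ assigns 0 to $a$. Also turn $\mathsf{on}$ a class $(s,j')$ with $j'\notin\{i,j\}$, which exists because $k\ge2$. With side $-s$ quiet, $t'$ is a class program. Conditions (a)–(c) hold, and we again obtain $m$ pairs.

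*Case 3: $U'$ consists of sites $(-s,j,\lambda_j)$, $j\ne i$.* Put $\lambda_i=\lambda$. The resulting tuple is unmatched, since $U\not\supseteq\partial v$. For each of the at least $\rho m$ elements $r\in\bigcap_jA_j(\lambda_j)$, take $t=\mathrm{Test}(s,i,r)$ and $t'=\mathrm{Blank}(s,i,r)$. The sites of $U'$ are $\mathsf{off}$ in both, and only the anchors of $v$ are inspected. Thus (a)–(c) hold. ∎

### 3.4 Finite interaction strength

Let $\mathsf P_\beta$ be the Ising model obtained from the system through (3.1). The expansion of $H$ allows us to take $\beta$ logarithmic.

**Lemma 3.6.** *For a sufficiently large constant $C_0$ and $\beta=C_0\ln p$, the total variation distance between $\mathsf P_\beta$ and $\mu$ is at most $p^{-d}$.*

*Proof.* The *cell* of a site consists of its triangle and all spins in the gadgets of its two anchors. It has $O(m)=O(\log p)$ spins. We claim that a configuration violating $j\ge1$ constraints can be made a solution by changing spins in $O(j)$ cells.

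Delete from $H$ the at most $j$ anchors that have a violation in one of their gadgets. Let $X$ be the remaining component containing more than half of all anchors, or the empty set if there is none. Every other component $S$ sends at least $\zeta|S|$ edges to deleted anchors. Thus at most $j+Dj/\zeta$ anchors lie outside $X$. The anchors in $X$ select a common state $(c,t)$; if $X$ is empty, choose any state.

Call a site *bad* if one of its anchors is outside $X$, or if it belongs to a violated triangle or hidden clause. Call it *affected* if it is bad or has a bad hidden neighbor. There are $O(j)$ affected sites.

An unaffected site obeys its order. If it is loose and quiet, it has a hidden neighbor that is $\mathsf{on}$ and not bad, so its own value is 0. Its triangle is therefore legal. The blocks in its cell encode the bits of state $(c,t)$, and its gadgets are satisfied. Keep all these cells, and complete the remaining blocks, triangles, and gadgets as in Sample. This proves the claim.

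There are $p^{O(j)}$ ways to choose and alter $O(j)$ cells, and each alteration changes the weight by a factor at most $p^{O(j)}$. Consequently, for a constant $C_1$,
$$\mathsf P_\beta(\text{some constraint is violated})\le\sum_{j\ge1}(p^{C_1}e^{-\beta})^j.$$
This is at most $p^{-d}$ when $C_0=C_1+d+1$. By Lemma 3.4, $\mu$ is $\mathsf P_\beta$ conditioned on having no violations. ∎

*Proof of Theorem 3.2.* Part 1 was proved in Section 3.2. For part 2, take $\mathsf P_\beta$ from Lemma 3.6. By (3.1), its fields satisfy $|h_v|\le|\ln z_v|+d\beta=O(\log p)$. By Lemma 3.5 and the Lipschitz property of $R_v$, it is $\epsilon_0/2$-nondegenerate for large $p$. Any site can serve as the designated node. ∎

## 4 Satisfiability and proof of Theorem 1.1

### 4.1 Background on the exponential time hypotheses

Let $s_w$ be the infimum of those $s$ for which a bounded-error randomized algorithm decides satisfiability of $w$-CNF formulas on $\nu$ variables in time $O(2^{s\nu})$. Put $s_\infty=\lim_ws_w$. The randomized exponential time hypothesis asserts that $s_3>0$, and randomized SETH asserts that $s_\infty=1$ [24, 25]. We need two standard reductions.

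**Theorem 4.1 (Isolation [25]).** *Let $s'_w$ be the corresponding exponent for formulas promised to have at most one satisfying assignment. Then $\lim_ws'_w=s_\infty$.*

**Theorem 4.2 (Sparsification [26]).** *For all $w$ and $\gamma>0$ there is $c$ such that any $w$-CNF formula on $\nu$ variables can be written, in time $2^{\gamma\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\gamma\nu}$ $w$-CNF formulas on the same variables, each with at most $c\nu$ clauses.*

### 4.2 From formulas to matchings

**Lemma 4.3.** *Fix $k\ge2$, $w$, $c$, and $\gamma>0$. There is $\rho>0$ such that the following holds for large $b$. From a $w$-CNF formula $\varphi$ with $kb$ variables and at most $cb$ clauses, one can compute in time $|\Lambda|b^{O(1)}$ a family with*
$$2^b\le|\Lambda|\le2^{(1+\gamma)b},\qquad 1\le m=O(b).$$
*If $\varphi$ has exactly one satisfying assignment, this is a $\rho$-matching family, and the assignment can be read from any matched tuple.*

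This lemma is also proved in the Supplementary Material.

*Proof of Theorem 1.1.* Put $k=d-2$. We show that whenever $1\le\alpha<ks_\infty$, some class $\mathcal A(d,\epsilon,C)$ cannot be learned in time $O(p^\alpha)$. Under SETH we may take $\alpha=\max\{1,k-\eta\}$, which proves the theorem. If only $s_3>0$, we obtain the bound $p^{\Omega(d)}$.

By Theorem 4.1, choose $w$ with $s'_w>\alpha/k$. Then choose $\gamma>0$ such that
$$\gamma+(1+\gamma)\alpha/k<s'_w.\tag{4.1}$$
Theorem 4.2, Lemma 4.3, and Theorem 3.2 now determine $\epsilon$ and $C$. Suppose $\mathcal A(d,\epsilon,C)$ has a learner running in time $O(p^\alpha)$.

Take a $w$-CNF formula on $\nu$ variables with at most one satisfying assignment. By adding fewer than $k$ variables fixed by unit clauses, assume $\nu=kb$. Sparsify it. Each resulting formula has at most one satisfying assignment. For each, build the family of Lemma 4.3 and run the learner on samples from $\mu$, stopping at its time bound. Decode an assignment from the reported neighborhood of the designated node. Accept only if this assignment satisfies the formula.

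An unsatisfiable input is never accepted. For a satisfiable input, at least one of the families is a $\rho$-matching family. The learner reads $O(p^{\alpha-1})$ samples, so its entire input is within total variation $o(1)$ of samples from a model in $\mathcal A(d,\epsilon,C)$. We therefore accept with probability at least $2/3-o(1)$.

Each simulation takes time $p^\alpha(\log p)^{O(1)}$, where $p=O(b\,2^{(1+\gamma)b})$. The total time is
$$2^{(\gamma+(1+\gamma)\alpha/k)\nu}\,\nu^{O(1)},$$
contradicting (4.1). ∎

The reduction uses the neighborhood of only one node, two of whose neighbors are known in advance. Search solves that restricted problem in time $O(p^{d-2}\log p)$, so under SETH its exponent is exactly $d-2$. For recovery of the whole graph, we do not close the gap between $d-2$ and $d+1$.

## Supplementary material

### Proof of Lemma 3.3

We first obtain properties 2–4 without regard to degrees or signs, and then correct those.

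**Step 1: the support.** For each $y'$ with $\Psi(y')=0$, let $\ell_j$ be the literal "$\sigma_j\ne y'_j$", for $j\in Y$. Take a tree with leaf set $Y$ whose internal vertices have degree 3. At each internal vertex create three *pointer* spins, one per incident edge, and join them by a triangle. For an edge between internal vertices, forbid its two pointers from both being 1. For the edge to leaf $j$, require that its pointer imply $\ell_j$.

In a solution, every internal vertex has a pointer equal to 1. A walk along such pointers never backtracks, so it ends at a true literal. Conversely, if $\ell_j$ is true, we can *aim at $j$*: at each vertex, set only the pointer toward $j$ to 1. Hence the number $W_0(y)$ of satisfying pointer assignments, over all the trees, is positive exactly on the support of $\Psi$.

**Step 2: the weights.** Let $e_j(y)=\mathbf 1\{y_j=y^*_j\}$. Let $\mathcal Q$ consist of the conjunctions
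$$Q_A=\prod_{j\in A}e_j,\qquad Q_{A,i}=(1-e_i)\,Q_{A\setminus\{i\}}\qquad(i\in A\subseteq Y),$$
where $Q_\varnothing=1$. The functions $Q_A$ and the constants span all functions on the cube. Also $-Q_A=Q_{A,i}-Q_{A\setminus\{i\}}$. By induction on $|A|$, every function is thus a constant plus a nonnegative combination of $\mathcal Q$. Applying this after subtracting $\sum_{Q}Q$ makes all coefficients strictly positive.

For each $Q\in\mathcal Q$, add a *flag* spin with activity $e^{\theta_Q}-1$, and clauses saying that the flag implies each literal of $Q$. Give all other spins activity 1. The weight above $y$ becomes
$$W_0(y)\exp\Big(\sum_Q\theta_QQ(y)\Big).\tag{S.1}$$
By the preceding paragraph, this equals $K^*\Psi(y)$ for some $K^*>0$ and some $\theta^*$ with positive coordinates.

Property 3 holds for this system. If two adjacent points lie in the support, each tree has a literal true at both. Aim at it, and set all flags to 0.

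For property 4, note that any two literals $\ell_i,\ell_j$ of a tree can be given arbitrary values within $B$. There are four kinds of edge.

- *The clause at leaf $i$.* Make another literal $\ell_j$ true and aim at $j$. The pair (pointer to $i$, $\ell_i$) can take the values $00,01,11$.
- *The clause on an internal tree edge.* Make one literal true on each side, and aim each side at its own true leaf. The edge's pointers can take the values $00,01,10$.
- *Two pointers of a triangle.* Make one literal true in each of their two branches, and aim each branch at its own true leaf. Aim the third branch toward the triangle, and set the third pointer to 0. The two pointers can take the values $01,10,11$.
- *A clause from the flag of $Q$ to a literal.* Some point within distance 1 of $y^*$ satisfies $Q$, and flipping that literal keeps it in $B$. The pair (flag, literal) can take the values $00,01,11$.

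In each case at most one terminal varies. Complete the other trees as in property 3, and set the other flags to 0.

**Step 3: degrees and signs.** Let $\ell$ be a literal and $\mathcal K$ a nonempty set of clauses containing it. A *relay* replaces $\ell$ in those clauses by a literal $u$ of a new spin, and adds the clause $\neg u\vee\ell$. Every new solution restricts to an old one, and every old solution extends by $u=\ell$.

A relay preserves property 3. If $\ell$ is a literal of the varying terminal, the other literals in the clauses of $\mathcal K$ must be true, so set $u=0$. Otherwise set $u=\ell$.

It also preserves property 4, using only terminal assignments from the old witnesses.

- For an edge not containing the spin of $\ell$, extend its witness by $u=\ell$.
- For an edge containing that spin but not in $\mathcal K$, the witness includes a solution with $\ell=0$. The other literals in $\mathcal K$ are true there. They do not vary within the witness, since two constraints share at most one spin. Set $u=0$.
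- For $\ell\vee\ell'\in\mathcal K$, the old witness has $(\ell,\ell')=01,10,11$. Fixing $\ell=1$ and taking $(u,\ell')=01,10,11$ gives a witness for the replaced clause. Fixing $\ell'=1$ and taking $(u,\ell)=00,01,11$ gives one for the added clause.

At each terminal, apply one relay to all its positive occurrences and one to all its negative occurrences. Its degree becomes at most 2. Pointers have degree 3. Any other internal spin of degree above 3 has a literal occurring in two clauses. Relaying these two lowers its degree by one and creates a spin of degree 3. Repeating this gives property 1.

Finally, relay the literal $\sigma_a$ in each mixed clause $\sigma_a\vee\neg\sigma_b$, taking $u=\neg\sigma_c$ for a new spin $c$. This produces $\sigma_a\vee\sigma_c$ and $\neg\sigma_c\vee\neg\sigma_b$. The system is now repelling, and the degree bounds still hold.

**Step 4: restoring the weights.** For each relay, multiply the weight by $\tau^{\ell-u}$. For $\tau>0$ this is, up to an overall constant, a change of activities. Every solution has $u\le\ell$, so the total weight $W(y;\theta,\tau)$ above $y$ is a polynomial in $\tau$. At $\tau=0$ only solutions with $u=\ell$ at every relay contribute, and $W$ equals (S.1).

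The map
$$(\theta,\ln K,\tau)\longmapsto\big(\ln W(y;\theta,\tau)-\ln K\big)_{y:\Psi(y)>0}$$
is smooth near $(\theta^*,\ln K^*,0)$. Its derivative there in $(\theta,\ln K)$ is onto, because $\mathcal Q$ and the constants span all functions. By the implicit function theorem, for small $\tau>0$ we can solve $W=K\Psi$ with all $\theta_Q>0$. This gives property 2.

For the final system, property 2 is a finite set of polynomial equations over $\mathbb Q$ in the positive activities and $K$. It has a real solution, so by the Tarski–Seidenberg theorem it has an algebraic one. ∎

### Proof of Lemma 4.3

We follow the protocol of [18, 19], with two changes that produce a perfect matching. We symmetrize the formula under translations, and we encode the prover's message as a difference of labels. We use the one-point codes on the Garcia–Stichtenoth tower.

**Fact S.1 ([27, 28]).** *Let $q\ge7$ be prime, $e\ge1$, $N=(q-1)q^e$, and $\mathbb F=\mathbb F_{q^2}$. There are linear codes $\mathcal C_r\subseteq\mathbb F^N$, for $0\le r<N$, with generator matrices computable in time polynomial in $N$, such that:*

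- *$r-q^e\le\dim\mathcal C_r\le r+1$;*
- *a nonzero word of $\mathcal C_r$ has at most $r$ zeros;*
- *if $r+r'<N$, coordinatewise products of words of $\mathcal C_r$ and $\mathcal C_{r'}$ lie in $\mathcal C_{r+r'}$.*

**Symmetrizing.** For $g=(g_0,\dots,g_k)$ with $g_i\in\{0,1\}^b$, let
$$\varphi'(g)=\varphi(g_0\oplus g_1,\dots,g_0\oplus g_k).$$
Each clause of $\varphi$ depends on at most $2w$ bits of $g$, so $\varphi'$ has a CNF with at most $4^wcb$ clauses. Fix a prime $q\ge4k+5$, to be chosen below. Repeating clauses if necessary, arrange them in $q-1$ groups of size $M=\lceil4^wcb/(q-1)\rceil$.

Let $f_{i,j}(g_i)\in\{0,1\}^M$ indicate the clauses of group $j$ that contain no true literal from the variables $g_i$. The coordinatewise product $\prod_if_{i,j}(g_i)$ then indicates the violated clauses of that group.

**Encoding.** Choose the least $e$ with $N\ge4(k+1)M$. For large $b$, minimality gives $q^e\le8(k+1)M$, so $N=O(b)$. Put $r=M+q^e$. Then
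$$(k+1)r\le N/4+N/4=N/2,\qquad\dim\mathcal C_{(k+1)r}\le10(k+1)^2M.$$
Since $\dim\mathcal C_r\ge M$, Gaussian elimination gives a set $I\subseteq[N]$ of size $M$ and a linear map $\mathrm{Enc}:\mathbb F^M\to\mathcal C_r$ with $\mathrm{Enc}(f)|_I=f$. Define
$$\Pi(g)=\sum_{j=1}^{q-1}\prod_{i=0}^k\mathrm{Enc}(f_{i,j}(g_i))\in\mathcal C_{(k+1)r},\qquad\Xi=\{\xi\in\mathcal C_{(k+1)r}:\xi|_I=0\}.$$
At each coordinate in $I$, the word $\Pi(g)$ counts the violations among $q-1$ clauses. The characteristic is $q$, so $\Pi(g)\in\Xi$ exactly when $\varphi'(g)$ is true.

Take $\Lambda=\{0,1\}^b\times\Xi$. We have $\log_2|\Xi|\le20(k+1)^2M\log_2q$. Since $(\log q)/q\to0$, a sufficiently large constant $q$ makes this at most $\gamma b$ for all large $b$.

**The sets.** For labels $\lambda_i=(g_i,\xi_i)$, consider the equations
$$\xi_i-\xi_0=\Pi(g),\qquad i=1,\dots,k.\tag{S.2}$$
The *view* of $\lambda_i$ at $z\in[N]$ is the vector in $\mathbb F^q$ formed by the $z$-th coordinates of $\xi_i$ and of the $q-1$ words $\mathrm{Enc}(f_{i,j}(g_i))$. The $k+1$ views determine whether (S.2) holds at $z$.

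Let the ground set consist of all $(z,y_0,\dots,y_k)$, with $y_i\in\mathbb F^q$, for which the views $y_0,\dots,y_k$ would violate (S.2) at $z$. Its size satisfies $1\le m\le Nq^{2q(k+1)}=O(b)$. Let $A_i(\lambda_i)$ contain those elements in which $y_i$ is the view of $\lambda_i$ at $z$. Each set is computable in time $b^{O(1)}$.

The size of $\bigcap_iA_i(\lambda_i)$ is the number of coordinates at which (S.2) fails. By Fact S.1, this is either 0 or at least $N/2$. Condition 2 of Definition 3.1 therefore holds with $\rho=\frac12q^{-2q(k+1)}$, and the matched tuples are the solutions of (S.2).

Suppose $\varphi$ has the unique satisfying assignment $(a_1,\dots,a_k)$, with $a_i\in\{0,1\}^b$. Equation (S.2) forces $\Pi(g)\in\Xi$, and hence $g_0\oplus g_i=a_i$ for all $i\ge1$. So every matched tuple reveals the assignment.

Finally, prescribe any one label $(g_i,\xi_i)$. The equations $g_0\oplus g_j=a_j$ determine all of $g$, and this $g$ has $\Pi(g)\in\Xi$. Equation (S.2) then determines all $\xi_j$, and they lie in $\Xi$. Thus the label belongs to exactly one matched tuple, which is condition 1 of Definition 3.1. ∎
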